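\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\CF}{\mathcal{C}(F)}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\sgn}{sign}

\title{Sharp Bounds for the Number of Critical Cells in Discrete Morse Gradient Vector Fields of Shallow ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\newpage

\section{Introduction}

A neural network with a few hundred neurons can divide its input space into more linear pieces than any computer could list. Exact methods for studying the topology of its decision regions therefore depend on replacing this decomposition by a smaller model.

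Brooks and Masden \cite{BM} construct such a model. For a piecewise linear (PL) Morse ReLU network $F$ which is injective on vertices, they pair the bounded-above cells of the \emph{canonical polyhedral complex} $\CF$ into a discrete gradient vector field which is relatively perfect in the sense of \cite{FLV}. Apart from a base point, it has one critical $j$-cell for each PL critical vertex of index $j$. They also show that this reduction is drastic for the architecture $(n,n+1,1)$, where at most one vertex is critical.

We ask how much of the saving survives as the hidden layer grows. A generic network of architecture $(n,m,1)$ has $\binom mn$ vertices. \emph{How many of them can be critical at once?}

\subsection{Contributions and Related Work}

Let $c(n,m)$ be the largest possible number. Our main result (\Cref{thm:main}) is that, for every $n$ and every $m\geq 4n$,
\[
2^n\binom{\fl{m/2}}{n}\ \leq\ c(n,m)\ \leq\ \Big(1+\frac{4n}{m}\Big)\,2^n\binom{\fl{m/2}}{n}.
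\]
The total number of cells of a generic network of width $\fl{m/2}$ lies between the same two bounds. In the worst case, then, discrete Morse reduction is worth half of the neurons. A consequence is a threshold at quadratic width (\Cref{cor:birthday}): if $n\to\infty$ and $n^2/m\to\lambda$, the largest possible proportion of critical vertices tends to $e^{-\lambda/2}$.

We also treat the two extreme shapes of architecture. In the plane, $c(2,m)=\lceil (m-1)^2/2\rceil$ for all $m\geq 9$ (\Cref{thm:plane}). For fixed $k$, $c(n,n+k)$ has order $n^{\fl{k/2}}$, whereas the number of vertices has order $n^k$ (\Cref{thm:excess}).

Finally, we show that canceling critical cells cannot improve the exponential rate. If $m/n\to\alpha\geq3$, then both $c(n,m)$ and the largest total Betti number of a single decision region grow as
\[
\left(\frac{\alpha^\alpha}{(\alpha-2)^{\alpha-2}}\right)^{n/2+o(n)}.
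\]
If the input dimension is unrestricted, both maxima are $3^{m/2+o(m)}$ (\Cref{cor:rate}).

The closest earlier results are the $(n,n+1,1)$ bound of \cite[Section 3.3]{BM} and the theorem of Grigsby and Lindsey \cite{GL} that a decision region of this architecture has at most one bounded component. For PL Morse networks, the number we study is the total $H$-complexity of \cite{GLM}. Betti numbers were proposed as a measure of expressivity in \cite{BS}. Ergen and Grillo \cite{EG} bound them for ReLU networks; for one hidden layer and fixed $n$, their upper bounds are $O(m^n)$ in the extreme degrees and $O(m^{n^2})$ in the others. Expected numbers of critical points of random networks are studied in \cite{DiLillo}. To our knowledge, matching bounds on $c(n,m)$ which are uniform in the dimension have not appeared. The obvious construction, a sum of zigzag functions of the coordinates, gives about $(m/n)^n$ critical points, which for wide networks is too few by a factor exponential in $n$.

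Several of our tools are standard. The upper bounds start from the decomposition of a network as a difference of convex functions (see, for example, \cite{ZNL}). The lower bounds use cyclic arrangements and Gale's evenness condition \cite{Gale}. Cyclic polytopes play a similar role in von Stengel's games with many equilibria \cite{vS}, and Gale duality is used to count solutions in terms of an excess parameter in \cite{BiSo}.

\subsection{Outline}

\Cref{sec:background} fixes notation and recalls the local test for criticality. \Cref{sec:main} proves the main result. \Cref{sec:extremes} treats the architectures $(2,m,1)$ and $(n,n+k,1)$, and \Cref{sec:betti} treats Betti numbers. \Cref{sec:computation} gives an algorithm for listing critical vertices, and \Cref{sec:conclusion} describes what remains open.

\section{Background: Shallow Networks and Their Critical Vertices}
\label{sec:background}

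\subsection{The canonical polyhedral complex of a shallow network}

\begin{definition}[Generic Shallow Network, cf.\ \cite{GL}]
Let $m\geq n\geq1$. A \textbf{ReLU network of architecture $(n,m,1)$} is a function
\[
F(x)=a_0+\sum_{i=1}^m a_i\,\relu(\ell_i(x)),\qquad x\in\R^n,
\]
with specified real numbers $a_i$ and affine functions $\ell_i$, where $\relu(y)=\max(0,y)$. Neuron $i$ is \textbf{positive} or \textbf{negative} according to the sign of $a_i$, and is \textbf{active} where $\ell_i>0$. We call $F$ \textbf{generic} if $a_1,\dots,a_m\neq0$, any $n$ of the hyperplanes $H_i=\{\ell_i=0\}$ meet in exactly one point, and no $n+1$ of them meet.
\end{definition}

Here $\CF$ is the complex of faces of the arrangement $\{H_i\}$. Each cell is determined by its \textbf{sign sequence}, the list of signs of the $\ell_i$ on its relative interior. By Buck's formula \cite{Buck}, an arrangement of $h$ hyperplanes in general position in $\R^n$ has
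\[
f_j(n,h)=\binom hj\sum_{i=0}^{n-j}\binom{h-j}{i}\leq 2^{h-j}\binom hj
\]
faces of codimension $j$ (none if $j>h$). Its total number of faces is
\[
f(n,h)=\sum_{i=0}^n2^i\binom hi\leq 3^h .
\]

\subsection{Local characterization of critical vertices}

Let $v$ be a vertex of a generic network, and let $I$ be the set of $n$ neurons which vanish at $v$. The functions $y_i=\ell_i$, $i\in I$, are affine coordinates. Near $v$ we have
\begin{equation}\label{eq:local}
F=F(v)+\sum_{i\in I}\big(g_iy_i+a_i\,\relu(y_i)\big)
\end{equation}
for some constants $g_i$. The one-sided slopes along the $y_i$-axis are $g_i$ and $g_i+a_i$.

\begin{definition}[Critical Vertex, Index, cf.\ \cite{BM,GLM}]
The vertex $v$ is \textbf{critical} if $g_i(g_i+a_i)<0$ for all $i\in I$. Its \textbf{index} is the number of axes along which $F$ has a local maximum at $v$; this equals the number of negative neurons in $I$. We write $c(n,m)$ for the maximum number of critical vertices of a generic $(n,m,1)$ network.
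\end{definition}

A generic network which is nonconstant on every edge is PL Morse, and its PL critical points and their indices are exactly those just defined \cite[Section 3.2]{BM}. Our upper bounds do not need this hypothesis. For the lower bounds, the following lemma places our examples in the setting of \cite{BM}.

\begin{lemma}\label{lem:perturb}
Let $F$ be generic. Suppose that $n+1$ of the $\ell_i$ have a linear combination with positive coefficients which is a positive constant. Then there are arbitrarily small perturbations of $F$ which are generic, PL Morse and injective on vertices, and have at least as many critical vertices as $F$.
\end{lemma}

\begin{proof}
Genericity and the criticality of a vertex are open conditions. The $n+1$ given functions form a basis of the affine functions, so the hypothesis is open too. It implies that some neuron is active at each point.

Perturb the $\ell_i$ so that $\ell_i(u)\neq\ell_i(v)$ whenever $u\neq v$ are vertices outside $H_i$. This excludes finitely many proper algebraic conditions. Each difference $F(u)-F(v)$ is now a nonzero linear form in $(a_1,\dots,a_m)$, as one sees from a neuron active at $u$. So is the slope along each edge, since by general position a neuron active on an edge is nonconstant there. Perturb the $a_i$ so that none of these forms vanishes.
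\end{proof}

\section{The Maximum Number of Critical Vertices}
\label{sec:main}

\subsection{Half of a sign sequence determines a critical vertex}

Suppose $F$ has $m_-$ negative and $m_+$ positive neurons. We call the corresponding subarrangements of $\{H_i\}$ the \textbf{negative} and \textbf{positive arrangements}.

\begin{lemma}\label{lem:half}
Let $v$ be a critical vertex of index $j$ of a generic network $F$, and let $G$ be the face of the negative arrangement containing $v$ in its relative interior. Then $G$ has codimension $j$, and $v$ is the unique minimizer of $F$ on $G$. The number $c_j$ of critical vertices of index $j$ satisfies
\[
c_j\leq\min\{f_j(n,m_-),\ f_{n-j}(n,m_+)\}.
\]
\end{lemma}

\begin{proof}
Near $v$, the face $G$ is given by $y_i=0$ for the $j$ negative neurons $i\in I$. Each remaining summand of \eqref{eq:local} has $g_i<0<g_i+a_i$, so $v$ is a strict local minimizer of $F|_G$. Every negative neuron is affine on $G$, so $F|_G$ is convex, and $v$ is its only minimizer. Thus $v\mapsto G$ is injective, which gives the first bound. The second follows by replacing $F$ with $-F$.
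\end{proof}

\begin{corollary}\label{cor:upper}
Let $k=m-n$. Then $c(n,m)$ is at most each of
\[
f(n,\fl{m/2}),\qquad (k+1)(2m)^{\fl{k/2}},\qquad \sqrt{(k+1)\,2^k\binom mn}.
\]
\end{corollary}

\begin{proof}
For the first bound, sum over $j$ using the smaller of the two arrangements. For the others, put $r=m_--j$. Then \Cref{lem:half} gives
\[
c_j\leq\min\left\{2^r\binom{m_-}{r},\ 2^{k-r}\binom{m_+}{k-r}\right\},
\]
so $c_j=0$ unless $0\leq r\leq k$. One of $r$ and $k-r$ is at most $\fl{k/2}$, which gives the second bound. Multiplying the two estimates and summing, Vandermonde's identity gives $\sum_jc_j^2\leq2^k\binom mk$. The third bound follows by Cauchy--Schwarz.
\end{proof}

\subsection{Networks on the space of monic polynomials}

To approach the first of these bounds, almost every face of the negative arrangement must contain a critical vertex. We will group the neurons into close pairs of opposite sign, and make every vertex critical unless it uses both members of a pair.

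Identify $\R^n$ with the affine space of real monic polynomials $P(z)$ of degree $n$. For each $t\in\R$, the evaluation $P\mapsto P(t)$ is affine. For any finite set of \textbf{nodes} $t$, the hyperplanes $\{P(t)=0\}$ are in general position, and the vertices are the polynomials with $n$ distinct nodes as roots.

\begin{definition}[Root Line, Ramp]
For $Q$ monic of degree $n-1$, the \textbf{root line} of $Q$ is the affine line $\theta\mapsto(z-\theta)Q(z)$. Slopes along it are taken with respect to $\theta$. For $t\in\R$, $\eta>0$ and $\varepsilon=\pm1$, the \textbf{ramp} $R_{t,\eta,\varepsilon}$ is the two-neuron network
\[
R_{t,\eta,\varepsilon}(P)=\relu(\varepsilon P(t+\eta))-\relu(\varepsilon P(t)).
\]
\end{definition}

The $n$ axes through a vertex are the root lines obtained by moving one root. Let $\sigma(P)$ be the sum of the roots of $P$, that is, minus the coefficient of $z^{n-1}$. This affine function has slope $1$ on \emph{every} root line. Up to a small error, a ramp pushes the slope in the opposite direction on every root line.

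\begin{lemma}\label{lem:ramp}
Along the root line of $Q$, and for $\theta\neq t,t+\eta$, the slope of $R_{t,\eta,\varepsilon}$ differs from $-|Q(t)|\,\mathbf 1_{(t,t+\eta)}(\theta)$ by at most $|Q(t+\eta)-Q(t)|$.
\end{lemma}

\begin{proof}
Since $\relu(y)=(|y|+y)/2$ and $P(t)=(t-\theta)Q(t)$, the slope is
\[
\tfrac12|Q(t+\eta)|\sgn(\theta-t-\eta)-\tfrac12|Q(t)|\sgn(\theta-t)-\tfrac\varepsilon2\big(Q(t+\eta)-Q(t)\big).
\]
Replacing $Q(t+\eta)$ by $Q(t)$ gives the main term, with at most the stated error.
\end{proof}

Our architecture has no skip connection, so $\sigma$ must itself be supplied by neurons. For $1\leq r\leq n$, put $\gamma_r=\prod_{1\leq i\leq n,\,i\neq r}(r-i)^{-1}$, which has sign $(-1)^{n-r}$. Lagrange interpolation of $P-\prod_{i=1}^n(z-i)$ at $1,\dots,n$ gives
\begin{equation}\label{eq:lagrange}
\sigma(P)+\sum_{r=1}^n\gamma_rP(r)=\binom{n+1}2 .
\end{equation}

Fix an integer $q$. Let $\mathcal Q$ be the compact set of monic polynomials of degree $n-1$ with all roots in $[0,q+1]$. We choose a \textbf{background} network $B$, a $q$-element set $T\subset[1,q]$, and signs $(\varepsilon_t)_{t\in T}$ in one of two ways.

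\medskip
\noindent\textbf{Type I} ($q\geq n$). Take $B=\relu(\sigma+1)$, $T=\{1,\dots,q\}$ and $\varepsilon_t=(-1)^{n-t}$.

\medskip
\noindent\textbf{Type II} ($q\geq 2n$). For a small $\delta\in(0,1/2)$, take
\[
B(P)=\sum_{r=1}^n\Big(\relu(-\gamma_rP(r))-\relu(\gamma_rP(r+\delta))\Big)
\]
and $T=\{1,\dots,q-n\}\cup\{1+\delta,\dots,n+\delta\}$. For integers $r$, set $\varepsilon_r=-(-1)^{n-r}$ and $\varepsilon_{r+\delta}=(-1)^{n-r}$.

\medskip
In Type II, \eqref{eq:lagrange} and the identity $\relu(-y)=\relu(y)-y$ give
\[
B=\sigma-\binom{n+1}2-\sum_{r=1}^n|\gamma_r|\,R_{r,\delta,\sgn\gamma_r}.
\]
By \Cref{lem:ramp}, the slope of $B$ on the root line of $Q\in\mathcal Q$ is at least $1-O(\delta)$, uniformly in $Q$. We fix $\delta$ so that this is at least $1/2$. In both types there is then a constant $\Lambda$ such that, for $Q\in\mathcal Q$ and $\theta>-1$, the slopes of $B$ lie in $[1/2,\Lambda]$.

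Let $d$ be the least distance between two points of $T\cup\{0,q+1\}$, and put $K_0=(\Lambda+1)(2/d)^{n-1}$.

\begin{definition}[Ramp Network, Admissible Vertex]
The two \textbf{barriers} are the single neurons
\[
K_0\,\relu\big((-1)^{n+1}P(0)\big)\qquad\text{and}\qquad -K_0\,\relu\big(-P(q+1)\big).
\]
Given $e\in\{0,1,2\}$, weights $K_t\geq K_0$ and $0<\eta<d/2$, a \textbf{ramp network} is the sum of $e$ of the barriers and
\[
B+\sum_{t\in T}K_t\,R_{t,\eta,\varepsilon_t}.
\]
Its nodes are $t$ and $t+\eta$ for $t\in T$, together with the nodes of the chosen barriers. A vertex is \textbf{admissible} if its roots are $n$ distinct nodes which include no pair $\{t,t+\eta\}$.
\end{definition}

A ramp network of Type I has width $2q+e+1$. In Type II, each neuron of $B$ is a multiple of a neuron $\relu(\varepsilon_tP(t))$ already present in a ramp. After collecting terms, the width is only $2q+e$.

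\begin{lemma}\label{lem:admissible}
Fix the weights $K_t$. For all sufficiently small $\eta$, the ramp network is generic, satisfies the hypothesis of \Cref{lem:perturb}, and is critical at every admissible vertex.
\end{lemma}

\begin{proof}
Take $\eta$ so small that $\sum_tK_t|Q(t+\eta)-Q(t)|\leq1/4$ for all $Q\in\mathcal Q$.

\textit{Admissible vertices are critical.}
Choose a root $\theta_0$ of an admissible vertex $(z-\theta_0)Q$, so that $Q\in\mathcal Q$. On the root line of $Q$, the barriers equal
\[
K_0|Q(0)|\,\relu(-\theta)\qquad\text{and}\qquad-K_0|Q(q+1)|\,\relu(\theta-q-1).
\]
Associate to the ramp at $t$ the interval $(t,t+\eta)$, and to the barriers the intervals $(-\infty,0)$ and $(q+1,\infty)$. These intervals have disjoint closures, and $\theta_0$ is an endpoint of exactly one of them. Let $t\in T\cup\{0,q+1\}$ be the corresponding node.

On one side of $\theta_0$, the parameter is outside all of the intervals. By \Cref{lem:ramp}, the slope of the network there is at least $1/2-1/4>0$. On the other side it is at most $\Lambda+1/4-K_0|Q(t)|$. Admissibility implies that every root of $Q$ is at distance at least $d/2$ from $t$. Hence $K_0|Q(t)|\geq\Lambda+1$, and this second slope is negative. The slope therefore changes sign on each of the $n$ axes.

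\textit{The network is generic.}
The evaluation hyperplanes are in general position. In Type I, the additional hyperplane $\{\sigma=-1\}$ meets every root line once, and contains no polynomial whose roots are all nodes. Each node is a root of some admissible vertex, so the change of slope shows that its output weight is nonzero.

\textit{The hypothesis of \Cref{lem:perturb} holds.}
In Type I, \eqref{eq:lagrange} says that $(\sigma+1)+\sum_r|\gamma_r|\,\varepsilon_rP(r)$ is a positive constant. In Type II, use the nodes $t_0=1$ and $t_r=r+\delta$ for $1\leq r\leq n$. Since $P$ is monic,
\[
\sum_{r=0}^n\frac{P(t_r)}{\prod_{i\neq r}(t_r-t_i)}=1,
\]
and the $r$th denominator has sign $(-1)^{n-r}=\varepsilon_{t_r}$.
\end{proof}

\subsection{The proportion of vertices which are critical}

The upper bound and the construction now meet.

\begin{theorem}\label{thm:main}
If $m\geq2n+1$, then
\[
2^n\binom{\fl{(m-1)/2}}{n}\leq c(n,m)\leq\sum_{i=0}^n2^i\binom{\fl{m/2}}{i}.
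\]
If $m\geq4n$, then
\[
2^n\binom{\fl{m/2}}{n}\leq c(n,m)\leq\Big(1+\frac{4n}m\Big)\,2^n\binom{\fl{m/2}}{n}.
\]
Both lower bounds hold already for PL Morse networks which are injective on vertices.
\end{theorem}

\begin{proof}
A ramp network has at least $2^n\binom qn$ admissible vertices. For the first lower bound, use Type I with $q=\fl{(m-1)/2}$ and $e=m-1-2q$. For the second, use Type II with $q=\fl{m/2}$ and $e=m-2q$. In each case apply \Cref{lem:admissible,lem:perturb}.

The first upper bound is in \Cref{cor:upper}. With $h=\fl{m/2}$ and $1\leq i\leq n$, the ratio of consecutive terms of the sum is
\begin{equation}\label{eq:ratio}
\frac{2^{i-1}\binom h{i-1}}{2^i\binom hi}=\frac{i}{2(h-i+1)}\leq\frac n{m-2n+1}.
\end{equation}
For $m\geq4n$, comparison with a geometric series bounds the sum by its last term times $1+n/(m-3n+1)\leq1+4n/m$.
\end{proof}

\begin{corollary}\label{cor:birthday}
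Let $\rho(n,m)=c(n,m)/\binom mn$. Uniformly for $m\geq4n$,
\[
\rho(n,m)=\exp\left(-\frac{n^2}{2m}+O\Big(\frac nm+\frac{n^3}{m^2}\Big)\right).
\]
If $m>n\to\infty$ and $n^2/m\to\lambda\in[0,\infty]$, then $\rho(n,m)\to e^{-\lambda/2}$.
\end{corollary}

\begin{proof}
Let $m\geq4n$ and $u=m-2\fl{m/2}$. By \Cref{thm:main}, $\rho(n,m)$ is within a factor $1+4n/m$ of
\[
\prod_{i=0}^{n-1}\Big(1-\frac{i+u}{m-i}\Big).
\]
The logarithm of the $i$th factor is $-(i+u)/m+O(n^2/m^2)$. Summing proves the estimate, and the limit for finite $\lambda$.

Now let $\lambda=\infty$. For $m\geq4n$, the same product gives $\rho\leq2e^{-n(n-1)/(2m)}\to0$. For $1\leq k=m-n\leq3n$, \Cref{cor:upper} gives $\rho\leq U_k^{-1/2}$, where
\[
U_k=\frac1{(k+1)2^k}\binom{n+k}k .
\]
The ratios $U_{k+1}/U_k=(n+k+1)/(2k+4)$ are nonincreasing in $k$, so $U_k\geq\min(U_1,U_{3n})$. Both $U_1=(n+1)/4$ and $U_{3n}=(32/27)^{n+o(n)}$ tend to infinity.
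\end{proof}

\begin{remark}
The limit is that of a birthday problem: a random $n$-element set of neurons contains none of $\fl{m/2}$ prescribed disjoint pairs with probability about $e^{-n^2/(2m)}$. \Cref{lem:half} shows that every shallow network suffers this loss, whether or not its neurons come in pairs.
\end{remark}

\section{Networks with Few Inputs or Few Extra Neurons}
\label{sec:extremes}

\subsection{The architecture $(2,m,1)$}

For $n=2$, ramp networks are exactly optimal. The obstruction comes from the triangles of $\CF$.

\begin{lemma}\label{lem:triangle}
Every bounded triangular cell of a generic $(2,m,1)$ network has a vertex which is not critical.
\end{lemma}

\begin{proof}
Let the sides lie on $H_1,H_2,H_3$, numbered so that $a_1$ and $a_2$ have the same sign. Suppose that $H_1\cap H_3$ and $H_2\cap H_3$ are both critical. Then they are both strict local minima, or both strict local maxima, of $F|_{H_3}$. This is impossible because $F$ is affine on the edge between them.
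\end{proof}

We use Roberts' triangle theorem: $m\geq3$ lines in general position in the Euclidean plane form at least $m-2$ bounded triangular cells. Proofs are given in \cite{Shannon,FK}.

\begin{theorem}\label{thm:plane}
For all $m\geq9$,
\[
c(2,m)=\binom m2-\left\lfloor\frac{m-1}2\right\rfloor=\left\lceil\frac{(m-1)^2}2\right\rceil .
\]
The maximum is attained by a PL Morse network which is injective on vertices.
\end{theorem}

\begin{proof}
An edge of a triangle determines all three of its lines, so two triangles cannot share an edge. Hence a vertex lies on at most two triangles. By \Cref{lem:triangle} and Roberts' theorem, at least $\lceil(m-2)/2\rceil=\fl{(m-1)/2}$ vertices are not critical.

Conversely, take a ramp network of Type II with $q=\fl{(m-1)/2}\geq4$ and $e=m-2q\in\{1,2\}$. Exactly $q$ of its vertices are not admissible. Apply \Cref{lem:admissible,lem:perturb}.
\end{proof}

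\subsection{The architecture $(n,n+k,1)$}

When $m<2n$ there are too few neurons for admissible vertices to exist. We instead describe a vertex by the $k$ neurons which do not vanish there.

\begin{theorem}\label{thm:excess}
Let $k\geq1$ and $m=n+k$. Then
\[
\binom{\fl{(m-1)/2}}{\fl{k/2}}\leq c(n,n+k)\leq(k+1)(2m)^{\fl{k/2}}.
\]
In particular, $c(n,n+k)=\Theta(n^{\fl{k/2}})$ for fixed $k$.
\end{theorem}

\begin{proof}
The upper bound is in \Cref{cor:upper}.

\textit{The network.}
Let $X$ be the set of $y\in\R^m$ such that
\begin{equation}\label{eq:gale}
\sum_{i=1}^m(-1)^i\frac{A(i)}{i^k+m^k}\,y_i=(-1)^k[z^{k-1}]A
\end{equation}
for every polynomial $A$ of degree less than $k$. Here $[z^{k-1}]A$ is the coefficient of $z^{k-1}$. By Vandermonde's determinant, $X$ is an affine space of dimension $n$ on which any $n$ of the $y_i$ are coordinates. Define $F=\sum_i(-1)^i\relu(y_i)$ on $X$.

For a $k$-element set $S\subset\{1,\dots,m\}$, put $\omega_S=\prod_{i\in S}(z-i)$. Lagrange interpolation gives $[z^{k-1}]A=\sum_{i\in S}A(i)/\omega_S'(i)$. Hence the vertex $v_S$ at which $y_i=0$ for all $i\notin S$ has
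\[
y_i=(-1)^{i+k}\,\frac{i^k+m^k}{\omega_S'(i)}\neq0\qquad(i\in S).
\]
In particular, $F$ is generic.

\textit{The critical vertices.}
If $k$ is even, let $S$ be a union of pairs $\{2j-1,2j\}$. If $k$ is odd, let $S$ be the union of $\{1\}$ and pairs $\{2j,2j+1\}$. The number of such sets is at least the claimed lower bound.

The $r$th smallest element of $S$ has the parity of $r$, and $\omega_S'$ has sign $(-1)^{k-r}$ there. Thus every neuron in $S$ is active at $v_S$. Moreover, $0<\omega_S(i)<m^k$ for $i\notin S$. Apply \eqref{eq:gale} with $A=z^k+m^k-\omega_S$. It shows that $\sum_i(-1)^it_iy_i$ is constant on $X$, where
\[
t_i=1-\frac{\omega_S(i)}{i^k+m^k}.
\]
We have $t_i=1$ on $S$ and $0<t_i<1$ elsewhere. Near $v_S$, therefore,
\[
F=F(v_S)+\sum_{i\notin S}(-1)^i\big(\relu(y_i)-t_iy_i\big).
\]
The slope of each summand changes sign at $0$, so $v_S$ is critical.
\end{proof}

\begin{remark}
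These networks may have flat cells. Adding the neuron $\relu(C-y_1-\dots-y_n)$, with a large $C$ and a small output weight, preserves the critical vertices. After it is moved slightly into general position, \Cref{lem:perturb} applies. Thus for odd $k\geq3$, the order $n^{\fl{k/2}}$ is also attained by PL Morse networks.
\end{remark}

\section{Betti Numbers of Decision Regions}
\label{sec:betti}

The critical vertices of a ramp network come in small clusters, so one might hope to cancel most of them when only one threshold is of interest. We show that this cannot change the exponential rate.

Fix a field of coefficients, and write $\beta(X)$ for the sum of the Betti numbers of $X$. Let $b(n,m)$ be the maximum of $\beta(\{F<\tau\})$ over generic $(n,m,1)$ networks $F$ and thresholds $\tau$.

\subsection{An upper bound from half of the arrangement}

\begin{lemma}\label{lem:bettiupper}
For all $m\geq n$, we have $b(n,m)\leq4f(n,\fl{m/2})+1$.
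\end{lemma}

\begin{proof}
Let $h=\fl{m/2}$. Number the neurons so that the first $h$ include all negative neurons or all positive neurons. For $s\in\{+,0,-\}^h$ and a compact semialgebraic set $X$, let $X_s$ be the part of $X$ on which $\ell_i\geq0$, $\ell_i=0$ or $\ell_i\leq0$ according to $s_i$, for all $i\leq h$. Applying Mayer--Vietoris once for each hyperplane gives
\begin{equation}\label{eq:MV}
\beta(X)\leq\sum_s\beta(X_s).
\end{equation}

\textbf{If all negative neurons are included.}
Take $X=\{F\leq\tau-1/N\}\cap[-N,N]^n$. Each $X_s$ is convex. By general position, it is empty unless $s$ is the sign sequence of a face of the first $h$ hyperplanes. So $\beta(X)\leq f(n,h)$. The homology of $\{F<\tau\}$ is the direct limit as $N\to\infty$, and satisfies the same bound.

\textbf{If all positive neurons are included.}
Let $\hat\ell_i(x,x_0)$ be the linear function with $\hat\ell_i(x,1)=\ell_i(x)$, and put $\hat F=(a_0-\tau)x_0+\sum_ia_i\relu(\hat\ell_i)$. In the unit sphere $S^n\subset\R^{n+1}$, let
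\[
A=\{x_0\geq0,\ \hat F\geq0\},\qquad D=\{x_0\leq0\}.
\]
Then $\{F<\tau\}$ is homeomorphic to $S^n\setminus(A\cup D)$. Alexander duality and Mayer--Vietoris give
\[
\beta(\{F<\tau\})\leq\beta(A\cup D)\leq\beta(A)+\beta(A\cap D)+1 .
\]

Apply \eqref{eq:MV} to $A$ and $A\cap D$, using the $\hat\ell_i$. On the cone defined by $s$, the function $\hat F$ is concave. Each piece is therefore the intersection of $S^n$ with a closed convex cone. It is empty, contractible or a sphere, and contributes at most $2$.

Any $n+1$ of $x_0,\hat\ell_1,\dots,\hat\ell_m$ are linearly independent, so those which vanish at a given point of $S^n$ are independent. A point of a piece can thus be moved to a point with $x_0>0$ and sign sequence exactly $s$. Hence each of the two sets has at most $f(n,h)$ nonempty pieces.
\end{proof}

\subsection{Many critical values in a short interval}

\begin{lemma}\label{lem:window}
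Let $V$ be a set of critical vertices of a generic network $F$, with $F(V)\subset(\tau,\tau+w)$. Suppose that every edge at every $v\in V$ contains a point at which $|F-F(v)|=w$. Then
\[
\beta(\{F<\tau\})+\beta(\{F<\tau+w\})\geq|V|.
\]
\end{lemma}

\begin{proof}
Put $X=\{F<\tau\}$ and $Y=\{F<\tau+w\}$. Let $v\in V$ have index $j$. Let $D_v$ be the convex hull of $v$ and the given points on its descending edges, and define $A_v$ likewise using the ascending edges. These are cross-polytopes of dimensions $j$ and $n-j$ in complementary coordinate subspaces at $v$.

The part of either cross-polytope in an orthant is a simplex contained in one cell of $\CF$. Consequently $F\leq F(v)$ on $D_v$ and $F\geq F(v)$ on $A_v$, with equality only at $v$. Also $F=F(v)-w$ on $\partial D_v$ and $F=F(v)+w$ on $\partial A_v$. Thus
\[
(D_v,\partial D_v)\subset(Y,X)\subset(\R^n\setminus\partial A_v,\ \R^n\setminus A_v).
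\]
By excision, the $j$th homology of the last pair is one-dimensional, and is generated by the transverse disk $D_v$. We obtain a linear functional $\varphi_v$ on $H_j(Y,X)$ with $\varphi_v[D_v]=1$.

If $u\in V$ is another vertex of index $j$ with $F(u)\leq F(v)$, then $D_u\cap A_v=\emptyset$, so $\varphi_v[D_u]=0$. When the vertices are ordered by value, the matrix $(\varphi_v[D_u])$ is triangular with unit diagonal. The classes $[D_v]$ are therefore independent. The long exact sequence of $(Y,X)$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:betti}
Let $m\geq2n+1$, $q=\fl{(m-1)/2}$ and $\Delta=\sqrt n\,(\ln m)^{3/2}$. Then
\[
\frac{e^{-2\Delta}}{4m^4}\;2^n\binom qn\leq b(n,m)\leq4f(n,\fl{m/2})+1 .
\]
\end{theorem}

\begin{proof}
The upper bound is \Cref{lem:bettiupper}. For the lower bound we use a ramp network $F$ of Type I and width $m$, with weights chosen to make its ramps comparable in height.

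\textit{Choice of weights.}
For an $n$-element set $I\subset T=\{1,\dots,q\}$ and $t\in T$, put
\[
P_I=\prod_{i\in I}(z-i),\qquad W_I(t)=\prod_{i\in I\setminus\{t\}}|t-i|.
\]
Then $|P_I'(t)|\leq nW_I(t)$. Choose $I$ uniformly at random, and let $\kappa_t=\exp(-\mathbb E\ln W_I(t))$.

Hoeffding's inequality \cite[Theorems 2 and 4]{Hoeffding} states that a sum of $n$ numbers drawn without replacement from a population in $[0,L]$ differs from its mean by at least $\Delta$ with probability at most $2\exp(-2\Delta^2/(nL^2))$. We apply it to $\ln W_I(t)=\sum_{i\in I}\ln\max(1,|t-i|)$ with $L=\ln m$, obtaining probability at most $2/m^2$. By a union bound, at least half of the sets $I$ satisfy
\[
e^{-\Delta}\leq\kappa_tW_I(t)\leq e^{\Delta}\qquad\text{for all }t\in T.
\]
Call these sets \emph{balanced}. Fix $K\geq8e^\Delta$ so large that $K_t:=K\kappa_t\geq K_0$ for all $t$. From now on, $\eta$ is sufficiently small in terms of all other data.

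Over each balanced $I$ lie $2^n$ admissible vertices, with one root in $\{i,i+\eta\}$ for each $i\in I$. They are critical by \Cref{lem:admissible}, and tend to $P_I$ as $\eta\to0$. Let $P$ be one of them, and put $w=K\eta e^{-\Delta}/2$.

\textit{$F$ varies by at least $w$ on each edge at $P$.}
Move the root belonging to $t\in I$, and let $Q$ be the product of the other factors. Then $|Q(t)|\to W_I(t)$ as $\eta\to0$. The edge inside the ramp has parameter length $\eta$, and its slope has absolute value at least
\[
K\kappa_t|Q(t)|-\tfrac54\geq\tfrac12Ke^{-\Delta}.
\]
The opposite edge has parameter length at least $1/2$ and slope at least $1/4$. Since $w\to0$ with $\eta$, the claim follows.

\textit{The critical values lie in few intervals.}
We have
\[
|R_{t,\eta,\varepsilon_t}(P)|\leq|P(t+\eta)-P(t)|\leq2n\eta\,W_I(t).
\]
A barrier, if present, vanishes at $P$. Hence
\[
\Big|F(P)-1-\sum_{i\in I}i\Big|\leq n\eta+2nqK\eta e^\Delta\leq6nqe^{2\Delta}w .
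\]
The integer $\sum_{i\in I}i$ takes at most $nq$ values. So all of these critical values can be covered by at most $13n^2q^2e^{2\Delta}$ open intervals of length $w$.

One interval contains the values of at least $2^n\binom qn/(26n^2q^2e^{2\Delta})$ of our vertices. By \Cref{lem:window}, the decision region at one of its endpoints has total Betti number at least half of this. Finally, $52n^2q^2\leq4m^4$ because $n,q\leq m/2$.
\end{proof}

\begin{corollary}\label{cor:rate}
If $n\to\infty$ and $m/n\to\alpha\in[3,\infty)$, then
\[
\lim c(n,m)^{1/n}=\lim b(n,m)^{1/n}=\sqrt{\frac{\alpha^\alpha}{(\alpha-2)^{\alpha-2}}}.
\]
Moreover, $\max_{n\leq m}c(n,m)$ and $\max_{n\leq m}b(n,m)$ are both $3^{m/2+o(m)}$.
\end{corollary}

\begin{proof}
The ratios in \eqref{eq:ratio} are at most $1+o(1)$, and $\Delta=o(n)$. So the bounds of \Cref{thm:main,thm:betti} all equal $2^n\binom{\fl{m/2}}ne^{o(n)}$. Stirling's formula gives the limit. For the last statement, take $n=\fl{m/3}$ for the lower bounds, and use $f(n,h)\leq3^h$ in \Cref{cor:upper} and \Cref{lem:bettiupper} for the upper bounds.
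\end{proof}

For example, a generic network of width $4n$ has $(256/27)^{n+o(n)}$ vertices, where $256/27\approx9.48$. At most $8^{n}$ of them, up to a constant factor, are critical. Some decision regions of this architecture require $8^{n+o(n)}$ cells in any CW complex of the same homotopy type.

\section{Computational considerations}
\label{sec:computation}

The local procedure of \cite[Section 5]{BM} finds the partner of a given cell without constructing $\CF$. For shallow networks, \Cref{lem:half} also allows all critical vertices to be found without constructing $\CF$.

\begin{corollary}
The critical vertices of a generic $(n,m,1)$ network can be listed using $O(m\,f(n,\fl{m/2}))$ linear programs, each with $O(m)$ variables and constraints. For $m\geq3n$, this is $O(mn\,c(n,m))$ linear programs.
\end{corollary}

\begin{proof}
Replacing $F$ by $-F$ if necessary, assume $m_-\leq h=\fl{m/2}$. List the faces of the negative arrangement by inserting one hyperplane at a time and testing the three extensions of each existing sign sequence. This takes at most $3hf(n,h)$ linear programs.

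Minimizing the convex function $F$ on a closed face is one more linear program, with an auxiliary variable for each positive neuron. If it returns a minimizer, test whether this point is a critical vertex using \eqref{eq:local}. By \Cref{lem:half}, every critical vertex is found.

For $m\geq3n$, \eqref{eq:ratio} gives $f(n,h)\leq(n+1)2^n\binom hn$. Also $\binom hn\leq3\binom{\fl{(m-1)/2}}n$. Hence $f(n,h)\leq3(n+1)c(n,m)$ by \Cref{thm:main}.
\end{proof}

In this range, the number of linear programs is thus within a polynomial factor of the worst-case length of the output.

\section{Conclusion}
\label{sec:conclusion}

We have determined the worst-case number of critical cells in the relatively perfect discrete gradient vector field of a shallow ReLU network, within a factor $1+4n/m$, whenever $m\geq4n$. Almost all vertices can be critical precisely when the width is much larger than $n^2$. For linear width with $m\geq3n$, the exponential rate of this count is already attained by the homology of a single decision region.

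Some cases are not settled. For $n\geq3$ we have not found the exact value of $c(n,m)$. For $m/n\to\alpha\in(1,3)$, our upper and lower bounds have different exponential rates. For fixed even $k$, we have not shown that the order $n^{k/2}$ can be reached without flat cells. Finally, the upper bounds rely on each neuron having one sign throughout the input space. In a deep network, the effect of a neuron on the output changes sign from cell to cell, so a different argument would be needed.

\end{document}
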